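# How Deep Must a Learnt Dictionary Be to Overcome Coherence in Matrix Completion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Li showed that a suitable given dictionary makes matrix completion immune to the coherence of the row space. They suggested computing the dictionary and the coefficients jointly. We ask how much immunity the joint optimum keeps. We study the global minimizers of a depth-$N$ version of their program, for an $n\times n$ matrix of rank $r$ observed without noise at uniformly random positions.

At any fixed depth, including the joint program $N=3$, some matrices of coherence $\mu$ need $\Omega(\mu rn)$ entries, although $O(rn\log^2n)$ entries determine them. For $N\ge C(\log^2n+\log\kappa)$, where $\kappa$ is the condition number, recovery of an arbitrary matrix is governed by the volume it loses when rows or columns are deleted. Our necessary and sufficient conditions differ by a factor $O(r\log^2n)$ in the sampling rate and by logarithmic factors in the depth.

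The answer is sharper for well-conditioned matrices whose singular subspaces satisfy a small-ball condition. For $N\ge Cr$, and above a floor of $O(r\log^2n)$, the worst-case number of entries needed per column is $\max\{\mu/F,(\mu^2/F)^{1/3}\}$, where $F=(\Theta(N/r))^N$. For this class and $r\le n^{1/20}$, the least depth that removes the effect of coherence is $\Theta\big(r+\log n/\log(2+r^{-1}\log n)\big)$.

## 1 Introduction

Let $L_0\in\mathbb R^{n\times n}$ have rank $r$, and let $X$ agree with $L_0$ on a random set $\Omega$ of positions. The program of Candès and Recht [2], called CONO in [1], estimates $L_0$ by
$$\min_L\|L\|_*\quad\text{s.t.}\quad\mathcal P_\Omega(X-L)=0.$$
If both coherence parameters $\mu_1,\mu_2$ are at most $\mu$, then $O(\mu rn\log n)$ entries suffice [4, 5]. No method does better over all such matrices [3].

Liu and Li [1] observed that unevenly distributed data points make $\mu_2$ large. Their Low-Rank Factor Decomposition (LRFD) minimizes $\|Z\|_*$ subject to $\mathcal P_\Omega(X-AZ)=0$. They proved that $\mu_2$ plays no role if the dictionary $A$ is low-rank and incoherent and spans the columns of $L_0$. Such a dictionary is not known in advance. They therefore suggested optimizing over $A$ and $Z$ together, and they offered their theory as an explanation of why factorization helps.

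To test this explanation we keep their normalization of the dictionary and allow any number of layers. For $N\ge2$, *depth-$N$ LRFD* is
$$\min_{A_1,\dots,A_{N-2},Z}\|Z\|_*\quad\text{s.t.}\quad\mathcal P_\Omega(X-A_1\cdots A_{N-2}Z)=0,\tag{1}$$
where all factors are $n\times n$ and each $A_l$ has columns of unit length. Depth 2 is CONO, and depth 3 is joint LRFD. An *output* is the product $A_1\cdots A_{N-2}Z$ at a global minimizer. The program *recovers* $L_0$ if $L_0$ is its only output.

**Problem 1.** *Which depth makes (1) immune to coherence, and how much is gained at smaller depths?*

The outputs of (1) are the completions of least Schatten-$2/N$ quasi-norm. Identities of this type are known [7], and weight decay in a linear network of depth $N$ induces the same penalty [8]. The closest earlier work is by Liu, Liu, Yuan and Wang [6]. For a program with the same global solutions as depth 3, they prove without incoherence that $L_0$ gives a critical point, under a rank condition on the samples. Under a further conditioning assumption it gives a local minimum. Fan et al. [9] prove error bounds for Schatten penalties that involve entrywise bounds and do not give exact recovery. Neither work determines how the global optimum depends on coherence and depth.

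Coherence has also been treated by changing the sampling [11] and by reweighting rows and columns [12]. Kelner et al. [10] give an efficient algorithm for a class of possibly coherent matrices that contains the examples of our Theorem 3. That theorem therefore describes a limit of factorization, and not of the completion problem.

Our contributions are as follows.

- We show that the immunity proved in [1] is lost at the joint optimum. At any fixed depth, the worst case needs $\Omega(\mu rn)$ entries, which is within a logarithm of what CONO needs.
- For every matrix, at depths above $C(\log^2n+\log\kappa)$, we give a necessary and a sufficient condition for recovery in terms of one determinant. They agree up to factors of $r$ and logarithms. We also show that leverage scores cannot replace this determinant.
- For well-conditioned matrices with a small-ball property and $N\ge Cr$, we find the tradeoff between depth, coherence and sample size, up to a constant factor in the depth and above a floor of $O(r\log^2n)$ entries per column. For $r\le n^{1/20}$ this gives the order of the least depth that is immune to both $\mu_1$ and $\mu_2$.

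## 2 Summary of Main Notations

We take $n\ge3$. Each position belongs to $\Omega$ independently with probability $p$, and $d=pn$ is the expected number of entries per column. A *completion* is a matrix that agrees with $L_0$ on $\Omega$.

The skinny SVD of $L_0$ is $U\Sigma V^T$, scaled so that $1=\sigma_1\ge\dots\ge\sigma_r=1/\kappa$. We put $u_i=\sqrt n\,U^Te_i$ and $v_j=\sqrt n\,V^Te_j$. Then
$$\mu_1=\max_i|u_i|^2/r,\qquad\mu_2=\max_j|v_j|^2/r.$$
The *leverage scores* are the squared row norms of $U$ and $V$.

The symbol $|\cdot|$ denotes Euclidean length or cardinality. For an index set $H$, $U_H$ is the submatrix with rows in $H$, and $\Pi_H$ is the coordinate projection onto $H$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Throughout,
$$q=2/N,\qquad\|L\|_q^q=\sum_i\sigma_i(L)^q,\qquad t(L)=\sum_{i>r}\sigma_i(L).$$
We use Hölder's inequality for Schatten quasi-norms and the inequality $\|L+L'\|_q^q\le\|L\|_q^q+\|L'\|_q^q$ [20]. Logarithms are natural. The positive constants $C,c$ may change from line to line and are absolute unless we say otherwise.

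## 3 Analysis and Theory

This section answers three questions. The proofs are in Section 6.

### 3.1 What Does the Joint Program Minimize?

**Lemma 1.** *The outputs of (1) are exactly the completions that minimize $\|L\|_q$.*

For large $N$ we have $\sigma^q\approx1+N^{-1}\log\sigma^2$. The objective thus behaves like the rank plus $1/N$ times the logarithm of a volume. The observed entries of about $1/p$ columns can be fitted with few extra singular values. Misrepresenting these columns should therefore pay off when they carry enough of the volume.

### 3.2 Which Structure of the Data Decides the Depth?

Define the *volume deficit* of $L_0$ by
$$D(k)=\max_{|H|\le k}\ \max\big\{-\log\det(I-U_H^TU_H),\ -\log\det(I-V_H^TV_H)\big\}\in[0,\infty].$$
Such determinants are used in regression diagnostics [13]. The coherence determines only the first value, $D(1)=-\log(1-\max(\mu_1,\mu_2)r/n)$.

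**Theorem 1 (Lower bound, any matrix).** *There is a constant $C$ such that the following holds. If $N\ge C(\log^2n+\log\kappa)$ and*
$$D(10^{-3}/p)\ge CN\log N\log n,$$
*then with probability at least $0.9$, $L_0$ is not an output of (1).*

**Theorem 2 (Upper bound, any matrix).** *There is a constant $C$ such that the following holds. If $N\ge C(\log^2n+\log\kappa)$ and*
$$D\big(Cr(\log^2n)/p\big)\le\frac N{C\log n},$$
*then with probability at least $1-n^{-10}$, (1) recovers $L_0$.*

### 3.3 How Much Coherence Does a Given Depth Remove?

For $0<\alpha\le1/2$, call $L_0$ *$\alpha$-spread* if every unit vector $z\in\mathbb R^r$ satisfies
$$\#\{i:|\langle u_i,z\rangle|\ge\alpha\}\ge\alpha n\quad\text{and}\quad\#\{j:|\langle v_j,z\rangle|\ge\alpha\}\ge\alpha n.$$
This is a small-ball condition [14]. Up to its parameters it is the regularity of [10]. It allows coherence of order $n/r$. Nevertheless, with high probability a spread matrix is its only completion of rank at most $r$ once $d\ge C(\alpha)r\log^2n$ (Section 6.5). Put
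$$\psi(\mu,F)=\max\big\{\mu/F,\ (\mu^2/F)^{1/3}\big\}.$$

**Theorem 3 (Lower bound, spread matrices).** *There are constants $\alpha_0,C$ such that, whenever $8\le\mu\le n/(2r)$, some $\alpha_0$-spread matrix $L_0$ of rank $r$ with $\kappa=1$, $\mu_1\le4$ and $\mu_2\le\mu$ has the following property. Let $N\ge2$, and suppose that one of these conditions holds:*

1. *$d\le\mu r(CN)^{-N}$;*
2. *$N\ge r/20$ and $d\le\psi\big(\mu,(CN/r)^N\big)$;*
3. *$N\le r/20$ and $d\le\mu/(Cr^4n^{1/4})$.*

*Then with probability at least $0.9$, every output $L$ of (1) has $\|L-L_0\|\ge1/20$.*

**Theorem 4 (Upper bound, spread matrices).** *For every $\alpha$ there is $C=C(\alpha)$ such that the following holds. Let $L_0$ be $\alpha$-spread with $\mu_1,\mu_2\le\mu$. If $N\ge C(r+\log\kappa)$ and*
$$d\ge\max\Big\{Cr\log^2n,\ \psi\big(\mu,(N/(Cr))^N\big)\Big\},$$
*then with probability at least $1-n^{-10}$, (1) recovers $L_0$.*

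The two branches of $\psi$ come from two different wrong completions. Both shrink the long data points, which lowers the objective by about $r/N$. The first restores the observed entries of those points, with a correction of squared norm about $d/\mu$ (ignoring powers of $r$). The second enlarges the rows in which those points were observed. It then corrects the other observed entries of these rows, at squared norm about $d^3/\mu^2$. Theorem 4 shows that no other completion does substantially better.

**Corollary 1 (Critical depth).** *Fix $\alpha\le\alpha_0$ and $\kappa_0\ge1$. Let $r\le n^{1/20}$ and $d=C(\alpha)r\log^2n$. Let $N^*$ be the least depth at which each $\alpha$-spread matrix of rank $r$ with $\kappa\le\kappa_0$ is recovered with probability at least $1/2$. As $n\to\infty$,*
$$N^*=\Theta\Big(r+\frac{\log n}{\log(2+r^{-1}\log n)}\Big).$$
*For fixed $r$, $N^*=(2+o(1))\log n/\log\log n$.*

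## 4 Examples

### 4.1 A Mixture of Lines with a Few Long Points

We construct the matrix of Theorem 3. Put $\rho=2r$. Kashin's theorem [15] gives an absolute constant $c_K\in(0,1]$ and a matrix $Q\in\mathbb R^{\rho\times r}$ with orthonormal columns such that $\|Qz\|_1\ge c_K\sqrt\rho$ for all unit $z$. By Cauchy–Schwarz, at least $c_K^2\rho/4$ entries of $Qz$ have absolute value at least $c_K/(2\sqrt\rho)$.

Divide $\{1,\dots,n\}$ into $\rho$ groups of sizes $n_a\in[n/(4r),n/r]$. In each group call $h=\lceil n/(2r\mu)\rceil$ indices *long*, and let $H$ be the set of all long indices. Note that $h\le n/(r\mu)\le n_a/2$.

Define $\Phi,\Psi\in\mathbb R^{n\times\rho}$, with column $a$ supported on group $a$, by
$$\Phi_{ia}=\frac1{\sqrt{n_a}},\qquad\Psi_{ja}=\begin{cases}1/\sqrt{2h},&j\in H,\\ 1/\sqrt{2(n_a-h)},&j\notin H.\end{cases}$$
Both matrices have orthonormal columns. Set $M=QQ^T$ and
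$$L_0=\Phi M\Psi^T,\qquad U=\Phi Q,\qquad V=\Psi Q.$$
Then $\kappa=1$, $\mu_1\le4$ and $\mu_2\le\mu$. Every nonzero entry of $\Phi$ and $\Psi$ is at least $\sqrt{r/(2n)}$, so $L_0$ is $\alpha_0$-spread with $\alpha_0=c_K^2/8$.

The data points lie on $2r$ lines, so they form a mixture of subspaces of the kind considered in [1]. Take $\mu=n/(2r)$. Given the dictionary $A=U$, Theorem 1 of [1] recovers $L_0$ at rate $p=O(\sqrt{r\log n/n})$. By our Theorem 3, joint LRFD needs a constant fraction of all entries.

### 4.2 Equal Leverage Scores and Different Depths

Let $n$ be large and even, and let $0<\lambda\le1/2$. Give $U$ the rows $(1,\pm1)/\sqrt n$. Give $V_\lambda$ the two rows $(\sqrt\lambda,\pm\sqrt{1-\lambda})/\sqrt2$ and $n-2$ rows $(\sqrt{1-\lambda},\pm\sqrt\lambda)/\sqrt{n-2}$. In each case the two signs are used equally often.

The singular values and leverage scores of $UV_\lambda^T$ do not depend on $\lambda$. However, $D(k)=\log(1/\lambda)+O(1)$ for $2\le k\le n/4$. Take $d=C\log^2n$ with $C$ large.

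- For $\lambda=1/2$ the matrix is $\frac13$-spread. By Theorem 4, depth $O(\log n/\log\log n)$ recovers it.
- For $\lambda=e^{-n}$, each depth between $C\log^2n$ and $cn/\log^2n$ fails by Theorem 1. Depth $Cn\log n$ succeeds by Theorem 2.

## 5 Conclusion and Future Work

The immunity of a given dictionary does not survive joint optimization at any fixed depth. It returns when the depth exceeds the volume deficit by logarithmic factors. For spread data, in the range of Corollary 1, the worst-case depth grows linearly with the rank.

Our results concern global minimizers. They give no efficient algorithm for (1), and they do not limit the two-stage Algorithm 1 of [1], which does not solve (1). Two gaps remain: the factor $r$ between Theorems 1 and 2, and the exact tradeoff when $N$ is much smaller than $r$.

## 6 Mathematical Proofs

### 6.1 Proof of Lemma 1

Let $N\ge3$. Each $A_l$ has Frobenius norm $\sqrt n$, so Hölder's inequality gives
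$$\|A_1\cdots A_{N-2}Z\|_q\le n^{(N-2)/2}\|Z\|_*.$$
It suffices to attain equality for every product $L$. For $L=0$ take $Z=0$. Otherwise let $L=O_1SO_2^T$ be a full SVD. By the Schur–Horn theorem there is an orthogonal $O$ such that $OS^qO^T$ has constant diagonal $a^2=\|L\|_q^q/n$. Take
$$A_1=O_1S^{1/N}O^T/a,\qquad A_l=OS^{1/N}O^T/a\ \ (l\ge2),\qquad Z=a^{N-2}OS^qO_2^T.$$
These dictionaries have unit columns, the product is $L$, and equality holds. ∎

### 6.2 Proof of Theorem 1

Both lower bounds use the following way of fitting sparse observations.

**Lemma 2.** *Let $W\in\mathbb R^{n\times\rho}$ have entries bounded by $\omega$ in absolute value, and let $S_1,\dots,S_n\subseteq\{1,\dots,\rho\}$. There is a matrix $\widetilde W$ with $\widetilde W_{ia}=W_{ia}$ for $a\in S_i$, with row $i$ zero when $S_i$ is empty, and with*
$$\sigma_l(\widetilde W)^2\le\omega^2\sum_{i:|S_i|\ge l}\rho^{3|S_i|}\qquad(l\ge1).$$

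*Proof.* Let row $i$ list the values at $1,\dots,\rho$ of the polynomial of degree less than $|S_i|$ that interpolates $a\mapsto W_{ia}$ on $S_i$. Each Lagrange basis polynomial is bounded by $\rho^{|S_i|-1}$ at these points. Hence the row has squared norm at most $\omega^2\rho^{3|S_i|}$. The rows with $|S_i|<l$ lie in a space of dimension at most $l-1$. So $\sigma_l(\widetilde W)$ is at most the Frobenius norm of the other rows. ∎

By transposing if necessary, assume that $D=D(10^{-3}/p)$ is attained by $V$ and a set $H$ of columns. Let $\lambda$ be the least eigenvalue of $I-V_H^TV_H$. The bound on $N$ gives $\frac12\le\sigma_i^q\le1$ for $i\le r$. In each of two cases we find a completion $L$ with $\|L\|_q<\|L_0\|_q$.

*Case 1: $\lambda\ge(4N)^{-N}$.* Write $\sigma_i(L_0\Pi_{H^c})^2=\sigma_i^2e^{-y_i}$. Then $0\le y_i\le N\log(4N)$ and $\sum_iy_i=D$. By concavity of $1-e^{-x}$,
$$\|L_0\|_q^q-\|L_0\Pi_{H^c}\|_q^q=\sum_i\sigma_i^q(1-e^{-y_i/N})\ge\frac D{4N\log(4N)}>2\log n.$$

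Apply Lemma 2 to the columns of $L_0$ in $H$, with $\omega=1$ and $S_i$ the observed positions of row $i$ in $H$. Since $\Pr(|S_i|\ge l)\le10^{-3l}$, with probability at least $0.9$ all $|S_i|\le\log n$. Then $\widetilde W$ has rank at most $\log n$ and squared norm at most $n^{1+3\log n}$. Thus $\|\widetilde W\|_q^q\le2\log n$. Replacing the columns in $H$ by $\widetilde W$ gives the required completion.

*Case 2: $\lambda<(4N)^{-N}$.* Let $z$ be a unit eigenvector for $\lambda$. Put $w=\Sigma^{-1}z/|\Sigma^{-1}z|$ and $u=Uw$. Then $L_0^Tu=Vz/|\Sigma^{-1}z|$, so $|\Pi_{H^c}L_0^Tu|\le\sqrt\lambda$.

Let $R$ be the set of rows with an observed entry in $H$. Since $\mathbb E|\Pi_Ru|^2\le10^{-3}$, with probability at least $0.9$ we have $|\Pi_Ru|\le0.1$. No position of $R^c\times H$ is observed, so
$$L=L_0-\Pi_{R^c}uu^TL_0\Pi_H=\widetilde U\Sigma V^T+\Pi_{R^c}uu^TL_0\Pi_{H^c}$$
is a completion, where $\widetilde U=U(I-ww^T)+\Pi_Ruw^T$. The last term of $L$ has rank at most one and contributes at most $\lambda^{1/N}<1/(4N)$ to $\|L\|_q^q$.

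For $b=(I-ww^T)U^T\Pi_Ru$ we have $|b|\le0.1$ and
$$\widetilde U^T\widetilde U-I=-(1-|\Pi_Ru|^2)ww^T+bw^T+wb^T.$$
The map $S\mapsto\operatorname{tr}S^{1/N}$ is concave on positive semidefinite matrices. Its tangent at $\Sigma^2$ gives
$$\|\widetilde U\Sigma\|_q^q-\|L_0\|_q^q\le\frac1N\operatorname{tr}\big(\Sigma^q(\widetilde U^T\widetilde U-I)\big)\le\frac{-0.495+0.2}N<-\frac1{4N}.$$
Hence $\|L\|_q<\|L_0\|_q$. ∎

### 6.3 Proof of Theorem 2

We first control a completion on most rows and columns, and then extend the control by regression. This plan is due to Kelner et al. [10]. Here it has to hold for all completions at once.

The lemmas of this subsection also serve Theorem 4. They assume a number $k$ with $C_0r(\log^2n)/p\le k\le n$, where $C_0$ is a large constant, a number $\gamma\in(0,1]$, and sets $I_0,J_0$. These do not depend on $\Omega$, and they satisfy two conditions.

- **(A1)** For every unit $z$, at least $16k$ indices $i\in I_0$ have $|\langle u_i,z\rangle|\ge\gamma$. The same holds for $J_0$ and the $v_j$.
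- **(A2)** $\sigma_r(U_I)\ge\gamma$ and $\sigma_r(V_I)\ge\gamma$ whenever $|I^c|\le k$.

Let $G$ be the indicator matrix of $\Omega$.

**Lemma 3.** *With probability at least $1-n^{-10}$, the following statements and their transposed versions hold.*

- **(M1)** *$\|G-p\mathbf 1\mathbf 1^T\|\le C\sqrt d$.*
- **(M2)** *For every set $S$ of at most $k$ columns, at most $|S|/2$ rows have $8pk$ or more observed entries in $S$.*
- **(M3)** *For every row and every unit $z$, at least $8pk$ observed positions $j\in J_0$ of that row have $|\langle v_j,z\rangle|\ge\gamma$.*
- **(M4)** *Let $h\in[k,3n]$ be an integer and let $|I|,|J|\le h$. If unit vectors $a_i,b_j$ satisfy $\sum_{I\times J}\langle a_i,b_j\rangle^2\ge h^2/(60r)$, then $\sum_{\Omega\cap(I\times J)}|\langle a_i,b_j\rangle|\ge cph^2/r^2$.*

*Proof.* For a graph on $m$ vertices with independent edges of probability at most $p$, where $mp\ge\log m$, the centered adjacency matrix has norm at most $C\sqrt{mp}$ with probability at least $1-m^{-12}$ [17, Theorem 5.2]. Applied to the bipartite graph of $\Omega$, this gives (M1).

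For (M2), a given row has $8pk$ observations in $S$ with probability at most $2^{-8pk}$. With $s'=\lfloor|S|/2\rfloor+1$, there are at most $n^{3s'}$ choices of a set $S$ of this size together with $s'$ rows. A union bound applies.

For (M3), the set $\{j\in J_0:|\langle v_j,z\rangle|\ge\gamma\}$ depends only on the face containing $z$ in an arrangement of at most $2n$ hyperplanes in $\mathbb R^r$. There are at most $(4n+1)^r$ faces. For each row and each such set, the failure probability is at most $e^{-2pk}$.

For (M4) we use random hyperplanes [18] to reduce the dimension, as in margin bounds [19]. Pairs with $\langle a_i,b_j\rangle^2\le1/(120r)$ contribute at most half of $h^2/(60r)$. So one of $O(\log 2r)$ dyadic values $\theta\le1/2$ satisfies
$$\#\{(i,j)\in I\times J:|\langle a_i,b_j\rangle|\ge\theta\}\ge\frac{ch^2}{r\theta^2\log2r}.\tag{2}$$
Take $\ell=\lceil C\theta^{-2}\log n\rceil$ random hyperplanes. By Hoeffding's inequality, some choice gives sign vectors $a_i',b_j'\in\{\pm1\}^\ell$ with
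$$\Big|\ell^{-1}\langle a_i',b_j'\rangle-\tfrac2\pi\arcsin\langle a_i,b_j\rangle\Big|\le\theta/8\quad\text{for all }i,j.$$
Let $E=\{(i,j)\in I\times J:|\langle a_i',b_j'\rangle|\ge\theta\ell/2\}$. Since $2/\pi-1/8>1/2$, it contains the pairs counted in (2). Every pair in $E$ has $|\langle a_i,b_j\rangle|\ge3\theta/8$.

For given $h$ and $\theta$, the number of possible sets $E$ is at most $(n+1)^{2h}4^{h\ell}\le\exp(Ch\theta^{-2}\log n)$. Each has $|E\cap\Omega|<p|E|/2$ with probability at most $e^{-p|E|/8}$. Since $ph\ge C_0r\log^2n$, a union bound covers all $h$, all $\theta$ and all sets $E$ as large as (2) requires. The sum in (M4) is then at least $(3\theta/8)p|E|/2\ge cph^2/r^2$. ∎

From now on we assume (M1)–(M4). Changing signs in a nonnegative matrix does not increase its operator norm. Hence (M1) gives, for every matrix $T$ and every vector $w\ge0$,
$$\sum_{(i,j)\in\Omega}w_i|T_{ij}|\le\|\operatorname{diag}(w)G\|\,\|T\|_*\le\big(p\sqrt n\,|w|+C\sqrt d\,\max_iw_i\big)\|T\|_*.\tag{3}$$

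The balancing step in the next proof is a regularized form of Forster's [16].

**Lemma 4.** *Let $\operatorname{rank}\Delta\le3r$, $\mathcal P_\Omega(\Delta+T)=0$ and $\|T\|_*\le\tau$, where $\tau>0$. There are sets $I,J$ with $|I^c|,|J^c|\le k$ such that $n|\Delta_{ij}|\le C_1(rn/k)^3\tau$ on $I\times J$.*

*Proof.* Put $\delta=C_1(rn/k)^3\tau$, and assume $\Delta\ne0$. Among the factorizations $n\Delta_{ij}=\langle a_i,b_j\rangle$ in dimension $\operatorname{rank}\Delta$, choose one that minimizes the coercive function
$$\sum_i\log(\delta+|a_i|^2)+\sum_j\log(\delta+|b_j|^2).$$
Differentiate along $a_i\mapsto e^{\varepsilon S}a_i$, $b_j\mapsto e^{-\varepsilon S}b_j$ for symmetric $S$. This gives
$$\Gamma:=\sum_i\frac{a_ia_i^T}{\delta+|a_i|^2}=\sum_j\frac{b_jb_j^T}{\delta+|b_j|^2}.$$
Let $\pi_i=|a_i|^2/(\delta+|a_i|^2)$, define $\pi_j'$ likewise from $b_j$, and put $m=\operatorname{tr}\Gamma=\sum\pi_i=\sum\pi_j'$. If $m\le k/2$, then at most $k$ of the $a_i$ and at most $k$ of the $b_j$ have squared norm above $\delta$, and we are done.

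Suppose that $m>k/2$, and let $\bar a_i,\bar b_j$ be the unit directions of $a_i,b_j$. Then
$$\sum_{i,j}\pi_i\pi_j'\langle\bar a_i,\bar b_j\rangle^2=\operatorname{tr}\Gamma^2\ge m^2/(3r).$$
Discard the indices whose $\pi_i$ or $\pi_j'$ is below $\beta=m/(24rn)$. The remaining sum is at least $m^2/(4r)$.

Now keep each remaining index independently with probability $\pi_i$ or $\pi_j'$. The expected sum of $\langle\bar a_i,\bar b_j\rangle^2$ over kept pairs is at least $m^2/(4r)$. Outcomes with more than $2m$ kept rows or columns contribute at most $2n^2e^{-m/3}\le m^2/(12r)$. So some outcome has at most $2m$ indices on each side and sum at least $m^2/(6r)$. It satisfies the hypothesis of (M4) with $h=\lceil2m\rceil$.

Kept vectors have squared norm at least $\delta\beta$, so
$$\sum_\Omega n|\Delta_{ij}|\ge c\,\delta pk^3/(r^3n).$$
By (3), the left side is at most $Cpn^2\tau$. This is a contradiction if $C_1$ is large. ∎

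**Lemma 5.** *Suppose that $N\ge4$ and $2^{N/2}\ge C\kappa r^2\gamma^{-2}(rn/k)^3$. Every output $L$ satisfies*
$$t(L)^q\le\sum_{i\le r}\big(\sigma_i^q-\sigma_i(L)^q\big)\le q\,(D(k)+1).$$

*Proof.* The first inequality follows from $t(L)^q\le\sum_{i>r}\sigma_i(L)^q$ and $\|L\|_q\le\|L_0\|_q$.

Since $\|L\|_q^q\le r$, we have $\sigma_i(L)\le(r/i)^{N/2}$, so $\sum_{i>2r}\sigma_i(L)\le2r\,2^{-N/2}$. Apply Lemma 4 to $\Delta=L_{2r}-L_0$ and $T=L-L_{2r}$, where $L_{2r}$ is a best approximation of $L$ of rank at most $2r$. The $I\times J$ block of $\Delta$ has norm at most $\gamma^2/(2r\kappa)$.

Let $s_i$ be the singular values of the $I\times J$ block of $L_0$. For $i\le r$ they satisfy $\gamma^2/\kappa\le s_i\le\sigma_i$, and $\prod_{i\le r}(s_i/\sigma_i)\ge e^{-D(k)}$. By Weyl's inequality, $\sigma_i(L)\ge(1-\frac1{2r})s_i$ for $i\le r$. Finally, use $x^q-y^q\le q\log(x/y)$ for $0<y\le x\le1$, and sum over $i$. ∎

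**Lemma 6.** *Let $L$ be a completion with $t(L)\le\tau$, where $\tau>0$. Write $L=L_r+T$, with $L_r$ a best approximation of rank at most $r$. Suppose that $\delta_0:=C_1\gamma^{-2}(rn/k)^3\tau\le1/(2\kappa)$. Then $L_r=\widetilde U\Sigma\widetilde V^T$, where the errors*
$$x_i=\sqrt n\,\Sigma(\widetilde U-U)^Te_i,\qquad y_j=\sqrt n\,\Sigma(\widetilde V-V)^Te_j$$
*have the following properties.*

1. *For all but $k$ rows, $|x_i|\le\delta_0$. For all but $k$ columns, $|y_j|\le2\delta_0(1+|v_j|)$.*
2. *Let $0<\delta\le\gamma/(4\kappa)$, $x_i\ne0$ and $|x_i|\ge4\delta|u_i|/\gamma$. Then row $i$ has at least $8pk$ observed positions $j\in J_0$, at each of which $|y_j|>\delta$ or $n|T_{ij}|\ge\gamma|x_i|/2$. The same holds with rows and columns exchanged.*

*Proof.* Lemma 4 applied to $\Delta=L_r-L_0$ gives $n|\Delta_{ij}|\le\gamma^2\delta_0$ on a block $I\times J$. Put $\widetilde U=[L_r]_{:,J}(V_J^T)^+\Sigma^{-1}$. Then $x_i^T=\sqrt n\,\Delta_{i,J}(V_J^T)^+$, so $|x_i|\le\gamma\delta_0$ for $i\in I$.

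It follows that $\|(\widetilde U-U)_I\Sigma\|\le\gamma\delta_0$ and $\sigma_r(\widetilde U_I)\ge\gamma/2$. Thus $\widetilde U$ has rank $r$ and spans the column space of $L_r$, which defines $\widetilde V$. We have
$$\widetilde U_Iy_j=\sqrt n\,\Delta_{I,j}-(\widetilde U-U)_I\Sigma v_j.$$
For $j\in J$ this gives the bound on $y_j$ in part 1.

For part 2, every observed position satisfies
$$-nT_{ij}=n\Delta_{ij}=\langle x_i,v_j\rangle+\langle u_i,y_j\rangle+x_i^T\Sigma^{-1}y_j.\tag{4}$$
By (M3), the first term on the right has absolute value at least $\gamma|x_i|$ at $8pk$ observed positions $j\in J_0$. If $|y_j|\le\delta$, each of the other two has absolute value at most $\gamma|x_i|/4$. The identity is symmetric in rows and columns. ∎

**Lemma 7.** *Let $\Lambda=\kappa(n/\gamma)^{C\log n}$. Every completion with $t(L)<1/\Lambda$ satisfies $\|L-L_0\|\le\Lambda\,t(L)$.*

*Proof.* Take $\tau\in(t(L),1/\Lambda)$ in Lemma 6. Put $\delta_1=\max(4\sqrt n\,\delta_0,n\tau)$ and $B=4\sqrt n/\gamma$. At most $k$ rows and at most $k$ columns have error above $\delta_1$.

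Let $\delta_1\le\delta\le\gamma/(4\kappa)$ and $|x_i|>B\delta$. Then $n|T_{ij}|\le\delta<\gamma|x_i|/2$. By Lemma 6, row $i$ has $8pk$ observations in columns with error above $\delta$. By (M2), the number of such rows is at most half the number of such columns. The same is true with rows and columns exchanged.

After $m=\lceil\log_2n\rceil+1$ steps, all errors are at most $B^m\delta_1$. The choice of $\Lambda$ keeps this below $\gamma/(4\kappa)$. The second equality in (4) holds at every position, so
$$\|L-L_0\|\le3\sqrt n\,B^m\delta_1+\tau\le\Lambda\tau.$$
Let $\tau$ decrease to $t(L)$. ∎

We can now prove Theorem 2. Take $k=\lceil C_0r(\log^2n)/p\rceil$, $D=D(16k)$, $\gamma=e^{-D/2}$ and $I_0=J_0=\{1,\dots,n\}$. Since $D$ is finite, $16k<n$.

After any $16k$ rows of $U$ are deleted, its Gram matrix has determinant at least $\gamma^2$ and eigenvalues at most 1. Its least eigenvalue is therefore at least $\gamma^2$, which gives (A2). For (A1), delete the $16k$ indices with largest $|\langle u_i,z\rangle|$. Some remaining index has $|\langle u_i,z\rangle|\ge\gamma$, and hence so does every deleted one. The same argument applies to $V$.

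If the constant in Theorem 2 is large, then Lemma 5 applies, $q(D+1)\le1/4$, and $r\kappa\le\Lambda\le e^{N/100}$. Let $L$ be an output and $t=t(L)$. Lemma 5 gives $t\le2^{-N}$, so Lemma 7 gives $\sigma_i(L)\ge(1-\kappa\Lambda t)\sigma_i$ for $i\le r$. If $t>0$, the first inequality of Lemma 5 yields
$$t^q\le r\kappa\Lambda t\le\Lambda^2t<t^{1/2}.$$
This is impossible, because $t<1$ and $q\le1/2$. So $t=0$, and Lemma 7 gives $L=L_0$. ∎

### 6.4 Proof of Theorem 3

We use the matrix and notation of Section 4.1. It suffices to find, with probability at least $0.9$, a completion $L^\circ+T$ with
$$\operatorname{rank}L^\circ\le r,\qquad\|L^\circ\|\le0.85,\qquad\|T\|_q^q\le r/(5N).\tag{5}$$
Indeed, every output then has $\|L\|_q^q\le r(0.85^q+0.1q)\le r\,0.95^q$. Hence $\sigma_r(L)\le0.95$ and $\|L-L_0\|\ge1/20$.

We first record a consequence of Lemma 2. Suppose that $n\omega^2\le2\rho$, that $\Pr(|S_i|\ge l)\le\nu^l$ for all $i$ and $l$, and that $\rho^3\nu\le1/2$. Summing a geometric series, and then using Jensen's inequality, we get
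$$\mathbb E\,\sigma_l(\widetilde W)^2\le(4\rho^4\nu)^l,\qquad\mathbb E\|\widetilde W\|_q^q\le2\theta\ \text{ if }\ \theta:=(4\rho^4\nu)^{1/N}\le\tfrac12.\tag{6}$$

*The first completion.* Let $L^\circ=L_0\Pi_{H^c}$, which has norm $2^{-1/2}$. Let $S_i$ be the set of groups in which row $i$ has an observed long entry. Put $W=\Phi M$, whose entries are bounded by $\sqrt{2\rho/n}$. If $\widetilde W_{ia}=W_{ia}$ for $a\in S_i$, then $T=\widetilde W\Psi^T\Pi_H$ makes $L^\circ+T$ a completion, and $\|T\|_q\le\|\widetilde W\|_q$. Also $\Pr(|S_i|\ge l)\le\nu^l$ with $\nu=2d/\mu$, because $\rho hp\le\nu$.

*Condition 1.* Put $\widetilde W_{ia}=0$ for $a\notin S_i$. Then $\mathbb E\|\widetilde W\|_F^2\le hpr\le d/\mu$. By concavity,
$$\mathbb E\|\widetilde W\|_q^q\le\rho\big(d/(\mu\rho)\big)^{1/N}\le2r/(CN).$$
Markov's inequality gives (5).

*Condition 3.* Take $\widetilde W$ from Lemma 2. Its rank exceeds 3 with probability at most $n\nu^4$. By (6), its norm exceeds 1 with probability at most $4\rho^4\nu$. Both probabilities are small if $C$ is large. Otherwise $\|T\|_q^q\le3\le r/(5N)$.

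*Condition 2.* Now $\rho\le40N$, so $\rho^{1/N}=O(1)$. With $\varepsilon=r/(CN)\le20/C$, the condition says
$$\min\{d/\mu,\ d^3/\mu^2\}\le\varepsilon^N.$$
Let $c_0\le1$ be a small absolute constant, chosen before $C$. If $d^2/\mu\ge c_0^N$, then $d/\mu\le(\varepsilon/c_0)^N$. In that case Lemma 2 and (6) give $\mathbb E\|T\|_q^q=O(\varepsilon)$ for the first completion, and (5) follows.

*The second completion.* It remains to treat condition 2 when $d^2/\mu<c_0^N$. Then $d^3/\mu^2\le\varepsilon^N$, and so $\nu\le2\varepsilon^{N/3}$. Let $R=\{i:S_i\ne\emptyset\}$. With probability at least $0.99$ we have $|R|\le100n\nu$. Condition on such an outcome of the observations in the long columns. For large $C$,
$$\|\Pi_R\Phi\|^2\le200\rho\nu\le1/20.$$
Double the rows in $R$ and halve the long columns:
$$L^\circ=(I+\Pi_R)L_0(I-\tfrac12\Pi_H),\qquad\|L^\circ\|\le\sqrt{1+3/20}\,\sqrt{5/8}<0.85.$$
This matrix equals $L_0$ on $R\times H$ and on $R^c\times H^c$. The block $R^c\times H$ is unobserved. On $R\times H^c$ it equals $2L_0$.

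Apply Lemma 2 to $W'=\Pi_{H^c}\Psi M$, whose entries are bounded by $\sqrt{2\rho/n}$. For $j\notin H$, let $S_j'$ be the set of groups that contain a row of $R$ observed in column $j$. For $j\in H$, let $S_j'$ be empty. Then $T=-\Pi_R\Phi\,(\widetilde{W'})^T$ makes $L^\circ+T$ a completion.

The observations outside $H$ are independent of $R$. Hence $\Pr(|S_j'|\ge l)\le(p|R|)^l\le(\nu')^l$ with $\nu'=200d^2/\mu$. For small $c_0$ we have $\theta'=(4\rho^4\nu')^{1/N}\le1/2$. By (6),
$$\mathbb E\|T\|_q^q\le(200\rho\nu)^{1/N}\cdot2\theta'=O\big((d^3/\mu^2)^{1/N}\big)=O(\varepsilon).$$
Markov's inequality again gives (5). ∎

### 6.5 Proof of Theorem 4

In this subsection, constants may depend on $\alpha$. Take
$$k=\alpha n/32,\quad\gamma=\alpha^2,\quad I_0=\{i:|u_i|^2\le2r/\alpha\},\quad J_0=\{j:|v_j|^2\le2r/\alpha\}.$$
Each of $I_0,J_0$ omits at most $\alpha n/2$ indices, so spreadness gives (A1). It also gives (A2), because $(31\alpha/32)\alpha^2\ge\gamma^2$. In particular $D(k)\le Cr$.

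We work on the event of Lemma 3. By Lemma 7, $L_0$ is the only completion of rank at most $r$. We need a finer estimate than that lemma provides.

**Lemma 8.** *Let $K=\max\{1,\sqrt{\mu/d},\ \mu/d^{3/2}\}$. Every completion with $\tau:=t(L)>0$ satisfies*
$$\sigma_i(L)\ge\big(1-C\kappa r^3\sqrt{K\tau}\big)\sigma_i\qquad(i\le r).$$

*Proof.* We may assume that $\kappa r^3\sqrt{K\tau}$ is below a small constant, so Lemma 6 applies. Define $s(\delta)$ by
$$n\,s(\delta)=\max\big(\#\{i\in I_0:|x_i|>\delta\},\ \#\{j\in J_0:|y_j|>\delta\}\big).$$
Put $\delta_1=Cr^4\tau$ with $C$ large. Then $n\,s(\delta)\le k$ for $\delta\ge\delta_1$.

*Step 1: counting rows with large error.* Let $\delta_1\le\delta\le\gamma/(4\kappa)$. Let $S$ be a set of rows with weights $0<w_i\le\bar w$ such that $|x_i|\ge w_i\ge4\delta|u_i|/\gamma$. We claim that
$$\frac1n\sum_{i\in S}w_i^2\le C\Big(\frac{\bar w^2s(\delta)}d+\tau^2+\frac{\tau\bar w}{\sqrt d}\Big).\tag{7}$$
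Let $S'=\{j\in J_0:|y_j|>\delta\}$. In a row with at least $4pk$ observations in $S'$, the vector $(G-p\mathbf 1\mathbf 1^T)\mathbf 1_{S'}$ has entry at least $3pk=3\alpha d/32$. By (M1), there are at most $C|S'|/d$ such rows. They account for the first term of (7).

By Lemma 6, every other row of $S$ has $4pk$ observed positions with $n|T_{ij}|\ge\gamma w_i/2$. Let $m$ be the sum of $w_i^2/n$ over these rows. Then (3) gives $c\,dm\le(d\sqrt m+C\sqrt d\,\bar w)\tau$. Hence $m\le C(\tau^2+\tau\bar w/\sqrt d)$, which proves (7). The same bound holds for columns.

*Step 2: the indices in $I_0$ and $J_0$.* Put $B=4\sqrt{2r/\alpha}/\gamma$ and
$$g(\delta)=(\delta_1/\delta)^2+\delta_1/(\delta\sqrt d).$$
Use (7) for $S=\{i\in I_0:|x_i|>B\delta\}$ with all weights $B\delta$, and likewise for columns. Since $\delta_1/\tau$ is large, this gives
$$s(B\delta)\le Cs(\delta)/d+g(B\delta)/2.$$
We have $s(\delta_1)\le1\le g(\delta_1)$, $g(\delta)\le B^2g(B\delta)$ and $d\ge2CB^2$. By induction, $s(\delta)\le g(\delta)$ for all $\delta=B^l\delta_1\le\gamma/(4\kappa)$.

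*Step 3: all indices.* Put $\eta=\sqrt{K\delta_1}$. By our smallness assumption, $\delta_1\le\eta\le1$ and $B\eta\le\gamma/(4\kappa)$. Choose $\delta=B^l\delta_1$ in $[\eta,B\eta]$. Then $\chi:=K\delta_1/\delta\le\eta$.

Use (7) with $w_i=(4\delta/\gamma)\max(|u_i|,1)$, $\bar w=(4\delta/\gamma)\sqrt{\mu r}$ and $S=\{i:|x_i|\ge w_i\}$. It gives
$$\|U_S\|_F^2\le C\Big(\frac{\mu r\,g(\delta)}d+\frac{\tau^2}{\delta^2}+\frac\tau\delta\sqrt{\frac{\mu r}d}\Big)\le Cr(\chi^2+\chi)\le Cr\eta.$$
Outside $S$ we have $|x_i|<w_i$, so $\|(\widetilde U-U)_{S^c}\|_F\le C\kappa\delta\sqrt r\le C\kappa r\eta$. Therefore
$$\sigma_r(\widetilde U)\ge1-\|U_S\|_F^2-\|(\widetilde U-U)_{S^c}\|_F\ge1-C\kappa r\eta.$$
The same holds for $\widetilde V$. The lemma follows from $\sigma_i(L)\ge\sigma_r(\widetilde U)\sigma_r(\widetilde V)\sigma_i$. ∎

Let $L$ be an output, and suppose that $t=t(L)>0$. Lemma 5 applies because $N\ge C(r+\log\kappa)$. Let $\xi=C\kappa r^3\sqrt{Kt}$ be the error term of Lemma 8.

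The middle expression in Lemma 5 is always at most $Crq$. By Lemma 8 it is at most $2rq\xi$ when $\xi\le1/2$. Since $2q\le1$, there is a constant $C_2$ with
$$t^q\le C_2rq\min(1,\xi)\le C_2rq\,\xi^{2q}=C_2rq\,(C\kappa^2r^6Kt)^q.$$
Cancel $t^q$ and raise both sides to the power $N$. The bound on $N$ gives $C^2\kappa^4r^{12}<2^N$, so
$$K^2>\big(N/(4C_2r)\big)^N.$$
On the other hand, let $F=(N/(Cr))^N\ge1$, where $C$ is now the constant of the theorem. The hypothesis $d\ge\psi(\mu,F)$ says exactly that $K^2\le F$. This is a contradiction once $C\ge4C_2$. So $t=0$, and $L=L_0$ by Lemma 7. ∎

### 6.6 Proof of Corollary 1

Coherence never exceeds $n$. By Theorem 4, a depth $N\ge C(r+\log\kappa_0)$ therefore suffices when $(N/(Cr))^N\ge n^2$.

For the converse, take $\mu=n/(2r)$ in Theorem 3. For large $n$, condition 3 excludes every $N\le r/20$. Condition 2 then forces
$$(CN^*/r)^{N^*}\ge n^2/(4r^2d^3).$$
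The right side is at least $n$, and it is $n^{2-o(1)}$ for fixed $r$.

Both bounds have the form $N\gtrsim r$ and $N\log(2+N/r)\gtrsim\log n$. The least such $N$ has order $r+\log n/\log(2+r^{-1}\log n)$. For fixed $r$, the two bounds give $N^*\log N^*=(2+o(1))\log n$. ∎
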